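# An Unlabeled Test Set Estimates the Risk of Any Learned Binary Classifier at All but a Few Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the zero-one risk of a binary classifier trained on all the available labeled i.i.d. examples. We show that this is possible for every learning algorithm, at all but a few sample sizes, provided that the algorithm can be rerun on prefixes of its data and that enough unlabeled examples are withheld from it. With $u$ such examples, the minimax mean squared error, averaged over the sizes $1,\dots,m$, is $\Theta\big(1/(u+1)+1/\sqrt m\big)$. We also obtain a PAC-Bayes bound for finite sets of classifiers and priors that depend arbitrarily on the training data, up to a slack that is square-summable over the sample sizes. Without unlabeled examples, estimation can fail at every size between $m/2$ and $m$, even for uniform majority votes of sample-compressed classifiers of compression size $O(\sqrt m)$.

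## 1. Introduction

A long-standing aim of PAC-Bayes and sample compression theory is to train a classifier on all the labeled data and still know its risk. Germain et al. (2011) pursued this aim for kernel methods with arbitrary bounded similarity functions, which they wrote as majority votes of sample-compressed classifiers. Their bounds control a polynomial surrogate of the margin, and require the compression size times the degree of this polynomial to be smaller than the sample size. The surrogate can be far above the zero-one risk. Can the zero-one risk itself be estimated, whatever the voters and however their weights were learned?

Accurate estimates are known for special algorithms, such as potential function rules (Devroye & Wagner, 1979) and suitable compression schemes (Garatti & Campi, 2026). Unlabeled data give bounds for general algorithms (Kääriäinen, 2005) and for majority votes (Lacasse et al., 2006), but these bounds need not approach the risk. In fact, some algorithms admit no accurate estimate at a prescribed sample size (Elder, 2016; Gastpar et al., 2024a). This has led to the study of which algorithms have an estimable risk (Gastpar et al., 2024b; Feldman et al., 2026).

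We show that, given a few unlabeled examples that the learner does not see, *every* algorithm for binary classification has an estimable risk at most of the sample sizes. For each algorithm and each distribution, with high probability, our estimate is within $\epsilon$ of the risk at all but $O(\epsilon^{-4}\log m)$ of the first $m$ sizes. This follows from a PAC-Bayes bound in which both the classifiers and the prior may be built from the whole training sequence. Earlier data-dependent priors rely, for instance, on splitting the data (Ambroladze et al., 2006) or on differential privacy (Dziugaite & Roy, 2018). We then give an estimator that needs only $O(\sqrt m)$ runs of the learner and has average squared error $O(1/u+1/\sqrt m)$. In this average sense, an unlabeled test set of size $u\le\sqrt m$ has the same worst-case accuracy as a labeled one, up to a constant factor.

Both terms are optimal. The term $1/\sqrt m$ is needed even for linear classifiers with noiseless labels and a known Gaussian marginal. The term $1/u$ is needed even for majority votes of sample-compressed classifiers whose posterior equals the prior. When $u=0$, there are such votes, of compression size $O(\sqrt m)$, for which no estimator does appreciably better than always answering $1/2$. To our knowledge, the general guarantee and both lower bounds are new.

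## 2. Risk Estimation with an Unlabeled Test Set

Examples $z=(x,y)\in\mathcal X\times\{-1,+1\}$ are drawn independently from an unknown distribution $D$. The risk of a classifier $h$ is
$$R_D(h)\stackrel{\rm def}{=}\Pr_{(x,y)\sim D}\big(h(x)\ne y\big).$$
We write $S_n=\langle z_1,\dots,z_n\rangle$ for the first $n$ training examples. A *learner* maps each $S_n$ to a classifier $h_n$. We assume nothing about this map except measurability, and all choices below are understood to be made measurably. A randomized learner is handled by fixing its seed.

Let $T=\langle(x'_1,y'_1),\dots,(x'_u,y'_u)\rangle$ be an independent sample from $D$, and let $R_T(h)$ be the error rate of $h$ on $T$. Only the inputs $U=\langle x'_1,\dots,x'_u\rangle$ are observed, and the learner does not see them. The vector $\mathbf y'$ of labels is used only in the proofs.

**Definition 1.** *An* estimator *computes a number $\widehat R_n$ from $S_n$ and $U$. It may depend on the learner, but not on $D$. Its target is $R_D(h_n)$.*

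Thus every label available to the estimator has also been given to the learner. Our upper bounds use the learner only by running it on prefixes of $S_n$. Our lower bounds hold for all estimators.

**Remark 2.** No general guarantee is possible at one prescribed size, as the following known example shows (see Elder, 2016; Gastpar et al., 2024a). Let $x$ be uniform on $\mathbb F_2^{n+1}$, with labels given by a uniformly random parity. With probability at least $1/2$, the $n$ training inputs are linearly independent, so exactly two parities fit them. If the learner returns one of the two, its risk is equally likely to be $0$ or $1/2$. Every estimator then has mean squared error at least $1/32$, whatever $u$ is.

**Data-dependent priors.** The next theorem shows that a single distribution cannot cause this difficulty at many sizes. We allow the learner to map $S_n$ to a finite set $\mathcal H_n$ of classifiers and a distribution $P_n$ on $\mathcal H_n$. For example, $\mathcal H_n$ may contain the majority votes trained on $S_n$ for a grid of similarity functions and hyper-parameters.

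**Theorem 3.** *For any such learner, any $u\ge1$ and any $\delta\in(0,1]$, there are estimates $\widehat R_n(h)$, $h\in\mathcal H_n$, computed from $S_n$ and $U$, with the following property. For any $D$, with probability at least $1-\delta$, there are numbers $V_1,V_2,\ldots\ge0$ satisfying*
$$\sum_{n\ge1}V_n^2\le6\left(u\ln2+\ln\tfrac2\delta\right)\tag{1}$$
*such that, for all $n\ge1$ and all distributions $Q$ on $\mathcal H_n$,*
$$\mathop{\mathbf E}_{h\sim Q}\big|R_D(h)-\widehat R_n(h)\big|\le2\sqrt{\frac{\mathrm{KL}(Q\|P_n)+\ln\frac{6n(n+1)}\delta}{u}}+V_n.\tag{2}$$

*Proof.* If $\mathbf y'$ were known, the usual PAC-Bayes argument (McAllester, 2003) applied to $T$ would give a convex confidence region for the vector of risks. We form this region for each of the $2^u$ possible labelings, and let each labeling bet against our estimates on the next training example. As in defensive forecasting (Vovk et al., 2005), the estimates are chosen so that the bets cancel. The true labeling can then win only a bounded amount.

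For $\mathbf a\in\{-1,+1\}^u$, let $e_{\mathbf a}(h)$ be the error rate of $h$ on $U$ labeled by $\mathbf a$. Define
$$\mathcal C_{n,\mathbf a}\stackrel{\rm def}{=}\Big\{r\in[0,1]^{\mathcal H_n}:\ \mathop{\mathbf E}_{h\sim P_n}e^{u(r(h)-e_{\mathbf a}(h))^2}\le\tfrac{6n(n+1)}\delta\Big\}.$$
This set is nonempty, compact and convex. Let $d_{n,\mathbf a}(r)$ be the $\ell_\infty$ distance from $r$ to it.

We maintain positive weights $\pi_n(\mathbf a)$, starting from $\pi_1(\mathbf a)=2^{-u}$. Let $\widehat R_n$ minimize the convex function
$$r\mapsto\tfrac12\sum_{\mathbf a}\pi_n(\mathbf a)\,d_{n,\mathbf a}(r)^2$$
over $\mathbb R^{\mathcal H_n}$. Clipping coordinates to $[0,1]$ increases none of the distances, so we may take $\widehat R_n\in[0,1]^{\mathcal H_n}$. Put $V_{n,\mathbf a}=d_{n,\mathbf a}(\widehat R_n)\le1$. By optimality, there are subgradients $g_{n,\mathbf a}$ of $d_{n,\mathbf a}$ at $\widehat R_n$ such that
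$$\sum_{\mathbf a}\pi_n(\mathbf a)\,V_{n,\mathbf a}\,g_{n,\mathbf a}=0.\tag{3}$$
Since $d_{n,\mathbf a}$ is convex, $1$-Lipschitz for the $\ell_\infty$ norm, and zero on $\mathcal C_{n,\mathbf a}$, we have
$$\|g_{n,\mathbf a}\|_1\le1,\qquad g_{n,\mathbf a}\cdot(\widehat R_n-r)\ge V_{n,\mathbf a}\quad\text{for all }r\in\mathcal C_{n,\mathbf a}.\tag{4}$$
Let $L_n\in\{0,1\}^{\mathcal H_n}$ be the vector of losses on $z_{n+1}$, and set
$$X_{n,\mathbf a}=V_{n,\mathbf a}\;g_{n,\mathbf a}\cdot(\widehat R_n-L_n),\qquad\pi_{n+1}(\mathbf a)=\pi_n(\mathbf a)\left(1+\tfrac13X_{n,\mathbf a}\right).$$
We have $|X_{n,\mathbf a}|\le V_{n,\mathbf a}\le1$, so the weights stay positive. By Equation (3), they sum to one. Note that $\pi_n$ and $\widehat R_n$ depend only on $S_n$ and $U$.

Let $r_n=(R_D(h))_{h\in\mathcal H_n}$, and write $V_n=V_{n,\mathbf y'}$ and $X_n=X_{n,\mathbf y'}$.

**Claim 1:** With probability at least $1-\delta/2$, we have $r_n\in\mathcal C_{n,\mathbf y'}$ for all $n$.

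*Proof of Claim 1.* Condition on $S_n$. For each $h\in\mathcal H_n$, Hoeffding's inequality gives
$$\mathbf E\,e^{u(R_D(h)-R_T(h))^2}\le1+\int_1^\infty2s^{-2}\,ds=3.$$
By Markov's inequality, the membership fails at size $n$ with probability at most $\delta/(2n(n+1))$. These probabilities sum to $\delta/2$.

**Claim 2:** The probability that the event of Claim 1 holds and Equation (1) fails is at most $\delta/2$.

*Proof of Claim 2.* Let $\mathcal F_n$ be generated by $T$ and $S_n$, so that $\mathbf E[L_n|\mathcal F_n]=r_n$. On the $\mathcal F_n$-measurable event $r_n\in\mathcal C_{n,\mathbf y'}$, Equation (4) gives $\mathbf E[X_n|\mathcal F_n]\ge V_n^2$. Since $(1+t)^{-1}\le1-t+\frac32t^2$ for $t\ge-\frac13$, on this event
$$\mathbf E\big[(1+\tfrac13X_n)^{-1}\,\big|\,\mathcal F_n\big]\le1-\tfrac13V_n^2+\tfrac16V_n^2\le e^{-V_n^2/6}.$$
Hence the process
$$\frac{2^{-u}}{\pi_n(\mathbf y')}\exp\Big(\tfrac16\sum_{i<n}V_i^2\Big),$$
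stopped at the first $n$ with $r_n\notin\mathcal C_{n,\mathbf y'}$, is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. The claim follows because $\pi_n(\mathbf y')\le1$.

Finally, the change of measure inequality and Jensen's inequality show that every $r\in\mathcal C_{n,\mathbf y'}$ satisfies, for all $Q$,
$$\mathop{\mathbf E}_{h\sim Q}|r(h)-R_T(h)|\le\sqrt{\frac{\mathrm{KL}(Q\|P_n)+\ln\frac{6n(n+1)}\delta}{u}}.$$
Apply this to $r_n$ and to a point of $\mathcal C_{n,\mathbf y'}$ at distance $V_n$ from $\widehat R_n$. The triangle inequality gives Equation (2). □

**Corollary 4.** *Let $\epsilon,\delta\in(0,1)$, $m\ge1$, and $u=\lceil16\epsilon^{-2}\ln(6m(m+1)/\delta)\rceil$. For any learner, there is an estimator such that, for any $D$, with probability at least $1-\delta$,*
$$\#\big\{n\le m:\ |\widehat R_n-R_D(h_n)|>\epsilon\big\}=O\big(\epsilon^{-4}\ln(2m/\delta)\big).$$

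*Proof.* Take $\mathcal H_n=\{h_n\}$. For $n\le m$, the first term of Equation (2) is at most $\epsilon/2$. By Equation (1), at most $24\epsilon^{-2}(u\ln2+\ln\frac2\delta)$ sizes have $V_n>\epsilon/2$. □

The numbers $V_n$ are not observed, so the estimator does not know which sizes are exceptional. Suppose, however, that the sample size $N\ge1$ is random, independent of the data, and takes no value with probability above $p$. Markov's inequality then shows that, with probability at least $1-2\delta$, Equation (2) holds at $n=N$ with $V_N$ replaced by the known quantity $\sqrt{6p(u\ln2+\ln\frac2\delta)/\delta}$.

### 2.1. An Efficient Estimator for a Single Classifier

The estimator of Theorem 3 stores $2^u$ weights. For a single classifier, one vector of soft labels on $U$ suffices. We train this vector with the Widrow–Hoff rule (see Cesa-Bianchi et al., 1996), using as feedback the scores of progressive validation (Blum et al., 1999).

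Equip $\mathbb R^u$ with the inner product $\langle\mathbf v,\mathbf w\rangle=\frac1u\sum_jv_jw_j$. The vector $\mathbf v_n=(h_n(x'_j))_{j\le u}$ then has norm one. Fix an integer stride $k\ge1$ and a step size $\beta$. Set $\mathbf w_n=0$ for $0\le n<k$, and define
$$\widehat M_n=\langle\mathbf w_n,\mathbf v_n\rangle,\qquad Y_n=\frac1k\sum_{i=n+1}^{n+k}y_ih_n(x_i),$$
$$\mathbf w_{n+k}=\mathrm{clip}\big(\mathbf w_n+\beta(Y_n-\widehat M_n)\mathbf v_n\big),\qquad\widehat R_n=\frac{1-\widehat M_n}2,\tag{5}$$
where $\mathrm{clip}$ is the projection onto $[-1,1]^u$. Computing $\widehat R_n$ takes only $S_n$, $U$, and $\lfloor n/k\rfloor+1$ runs of the learner.

**Theorem 5.** *Let $N$ be independent of the data, with a unimodal probability mass function whose maximum is $p$. Suppose that $\beta=2k\sqrt p<1$. For any learner, any $D$ and any $u\ge1$, the estimator of Equation (5) satisfies*
$$\mathbf E\big(\widehat R_N-R_D(h_N)\big)^2\le\frac{\mathbf E\big(R_T(h_N)-R_D(h_N)\big)^2+\sqrt p}{1-\beta}\le\frac1{1-\beta}\left(\frac1{4u}+\sqrt p\right).$$

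*Proof.* Put $M_n=1-2R_D(h_n)$ and $M'_n=\langle\mathbf y',\mathbf v_n\rangle=1-2R_T(h_n)$. Since $\mathbf y'\in[-1,1]^u$, clipping does not increase the distance to $\mathbf y'$. Therefore
$$\|\mathbf w_{n+k}-\mathbf y'\|^2\le\|\mathbf w_n-\mathbf y'\|^2-2\beta(\widehat M_n-Y_n)(\widehat M_n-M'_n)+\beta^2(\widehat M_n-Y_n)^2.$$
Given $T$ and $S_n$, the variable $Y_n$ has mean $M_n$ and variance at most $1/k$. Moreover,
$$2(\widehat M_n-M_n)(\widehat M_n-M'_n)\ge(\widehat M_n-M_n)^2-(M_n-M'_n)^2.$$
Writing $\Phi_n=\mathbf E\|\mathbf w_n-\mathbf y'\|^2\in[0,4]$, we obtain
$$(1-\beta)\,\mathbf E(\widehat M_n-M_n)^2\le\mathbf E(M_n-M'_n)^2+\frac\beta k+\frac{\Phi_n-\Phi_{n+k}}\beta.\tag{6}$$
Let $p_n=\Pr(N=n)$, with $p_n=0$ for $n<0$. Unimodality gives $\sum_n(p_n-p_{n-1})_+=p$, so
$$\sum_np_n(\Phi_n-\Phi_{n+k})=\sum_n(p_n-p_{n-k})\Phi_n\le4kp.$$
Average Equation (6) with the weights $p_n$ and divide by $4$. The last two terms contribute at most $\frac\beta{4k}+\frac{kp}\beta=\sqrt p$. Finally, given $N$ and $S_N$, the variable $R_T(h_N)$ has mean $R_D(h_N)$ and variance at most $1/(4u)$. □

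Let $N$ be uniform on $\{1,\dots,m\}$, with $m\ge16$. The choice $k=\lfloor\sqrt m/4\rfloor$ uses $O(\sqrt m)$ runs of the learner and gives
$$\frac1m\sum_{n=1}^m\mathbf E\big(\widehat R_n-R_D(h_n)\big)^2\le\frac1{2u}+\frac2{\sqrt m}.\tag{7}$$
With $k=1$ and $u=o(\sqrt m)$, the bound is $(1+o(1))/(4u)$. This matches the worst-case variance of the error rate on a labeled test set, including the constant. If $N$ is Poisson with mean $m$, the bound is $O(1/u+m^{-1/4})$. We do not claim that this last rate is optimal.

### 2.2. The Case of a Known Marginal

A labeled test set keeps improving as it grows. The next theorem shows that, in the worst case, an unlabeled one stops improving at a size of order $\sqrt m$.

**Theorem 6.** *There are constants $c,m_0>0$ such that, for any $m\ge m_0$, there are a dimension $d$, a random unit vector $\mathbf b\in\mathbb R^d$, and a learner returning linear classifiers, with the following property. Let $D$ be the law of $(x,\mathrm{sgn}(\mathbf b\cdot x))$ for $x\sim\mathcal N(0,I_d)$. For any $u$ and any estimator,*
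$$\frac1m\sum_{n=1}^m\mathbf E\big(\widehat R_n-R_D(h_n)\big)^2\ge\frac c{\sqrt m},$$
*where the expectation includes the draw of $\mathbf b$.*

*Proof.* The target will have about $\sqrt m$ relevant coordinates, each hidden among decoys and discovered at a random sample size. While a coordinate is on the verge of discovery, the risk of a classifier that uses it is uncertain. The difficulty is that many coordinates could be uncertain at the same sizes, whereas the learner returns only one classifier. We deal with this by bounding the $2\times2$ minors of a posterior covariance matrix. The argument is modeled on the estimates of Wegner (1981) and Minami (1996) for random operators.

Let $J=\lfloor\sqrt m\rfloor$ and $B=100m/J$. We create $J$ independent blocks of coordinates, in which each coordinate $v$ has a *level* $t(v)\in[0,B]$. Block $j$ has one *planted* coordinate $\theta_j$, whose level $t_j$ is uniform on $[0,B]$. It also has one *decoy* for each point of an independent Poisson process of intensity $e^t\,dt$ on $[0,B]$. Set
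$$\mathbf b=J^{-1/2}\sum_{j=1}^J\mathbf e_{\theta_j}.$$
Let $\mathcal L$ list the levels in each block, without saying which coordinates are planted. The joint density of a block's levels, with $v$ planted, is proportional to $\prod_{v'\ne v}e^{t(v')}$. Hence, given $\mathcal L$, the $\theta_j$ are independent with laws $\pi_j(v)\propto e^{-t(v)}$.

Fix $n\in[m/2,m]$. Let $\nu$ be the posterior law of $\theta$ given $(\mathcal L,S_n)$, with marginals $\nu_j$. For $\theta'\sim\nu$, let $\sigma_j\in\{0,1\}$ indicate that $\theta'_j=\theta_j$. Let $\Gamma$ be the covariance matrix of $\sigma$ under $\nu$, and let $\lambda$ be its largest eigenvalue.

For a unit vector $\alpha\in\mathbb R^J$, the classifier with normal $\sum_j\alpha_j\mathbf e_{\theta_j}$ has risk $\frac1\pi\arccos(\alpha\cdot\sigma/\sqrt J)$ under the target $\theta'$. The slope of $\arccos$ is at most $-1$. Consequently,
$$W_n\stackrel{\rm def}{=}\sup_{h\text{ linear}}\mathrm{Var}\big(R_D(h)\,\big|\,\mathcal L,S_n\big)\ge\frac\lambda{\pi^2J}.\tag{8}$$

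Let $\mathcal G$ record the decoy levels, the training values of all decoy and planted coordinates, and the labels. Then $\mathcal G$ is independent of $\mathbf t=(t_1,\dots,t_J)$. Summing the posterior over the choices of decoys gives
$$\nu(\sigma)\propto Z(\sigma)\,e^{-\mathbf t\cdot\sigma},\tag{9}$$
where $Z\ge0$ depends only on $\mathcal G$, and $Z(1,\dots,1)=1$.

**Claim 1:** For $i\ne j$, we have $\mathbf E[\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2]\le B^{-2}$.

*Proof of Claim 1.* Fix $\mathcal G$ and all planted levels except $t_i$ and $t_j$. The minor is the Hessian determinant of the convex function
$$(t_i,t_j)\mapsto\ln\sum_\sigma Z(\sigma)e^{-\mathbf t\cdot\sigma}.$$
If the support of $(\sigma_i,\sigma_j)$ lies on a line, this determinant is identically zero. Otherwise, the function is strictly convex, and its gradient maps $[0,B]^2$ injectively into $[-1,0]^2$. By change of variables, the determinant integrates to at most $1$. The claim follows because $(t_i,t_j)$ has density $B^{-2}$.

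By Equation (9), we can write
$$\nu_j(\theta_j)=\frac1{1+e^{t_j-\Lambda_j}},$$
where $\Lambda_j\in(-\infty,\infty]$ depends only on $\mathcal G$ and the other planted levels. In particular, $\Lambda_j$ is independent of $t_j$.

**Claim 2:** For $m$ large enough, $\Pr(1\le\Lambda_j\le B-1)\ge1/2$.

*Proof of Claim 2.* All $o(1)$ terms are uniform in $n\in[m/2,m]$. Given $\mathcal L$, the inputs are independent of $\theta$, so $I(\theta;S_n|\mathcal L)\le n\ln2$. Conditional independence of the $\theta_j$ and symmetry of the blocks then give $I(\theta_j;S_n|\mathcal L)\le m/J=B/100$.

This information is the mean of $\iota=\ln(\nu_j(\theta_j)/\pi_j(\theta_j))$. Since $\mathbf Ee^{-\iota}\le1$, the positive part of $\iota$ has mean at most $B/100+1$. With probability $1-o(1)$, block $j$ has a decoy of level at most $B/4$. If also $\Lambda_j>B-1$ and $t_j\in[B/2,B-1]$, then $\nu_j(\theta_j)\ge1/2$ and $\pi_j(\theta_j)\le e^{-B/4}$. Markov's inequality therefore gives
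$$\Big(\frac12-\frac1B\Big)\Pr(\Lambda_j>B-1)\le\frac{B/100+1}{B/4-\ln2}+o(1),$$
so $\Pr(\Lambda_j>B-1)\le0.08+o(1)$.

For the other tail, call $v$ *flagged* if $\frac1n\sum_iy_ix_{i,v}\ge0.4/\sqrt J$. For a decoy, this average has law $\mathcal N(0,1/n)$, so a decoy is flagged with probability at most $e^{-B/2500}$. For the planted coordinate, the average has mean $\sqrt{2/(\pi J)}$ and variance at most $1/n$, so it is flagged with probability $1-o(1)$.

Let $F$ be the set of flagged coordinates of block $j$ with level in $[1,2]$. This set is determined by $(\mathcal L,S_n)$, so
$$\Pr\big(\theta_j\in F,\ \nu_j(\theta_j)\le\tfrac12\big)\le\mathbf E\sum_{v\in F}(1-\nu_j(v))=\mathbf E\,|F\setminus\{\theta_j\}|\le e^{2-B/2500}.$$
By the independence of $t_j$, the left side is at least $\frac1B\Pr(\theta_j\text{ is flagged},\ \Lambda_j<1)$. Hence $\Pr(\Lambda_j<1)=o(1)$, which proves the claim.

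Call $j$ *critical* if $|t_j-\Lambda_j|\le1$. By Claim 2, this has probability at least $1/B$. A critical index satisfies $\Gamma_{jj}\ge e/(1+e)^2>1/6$.

Let $\Gamma'$ be the submatrix of $\Gamma$ on the critical indices, let $\tau$ be its trace, and let $\Delta=\sum_{i\ne j}(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)$. Every term of $\Delta$ is nonnegative, so
$$\Delta\ge\tau^2-\mathrm{tr}(\Gamma'^2)\ge\tau^2-\lambda\tau.$$
Either $\tau=0$ or $\tau>1/6$, and in both cases $\lambda\ge\tau-6\Delta$. Claim 1 and the bound $J/B\le1/100$ now give
$$\mathbf E\lambda\ge\frac J{6B}-\frac{6J^2}{B^2}\ge\frac J{10B}.$$
By Equation (8), $\mathbf EW_n\ge1/(10\pi^2B)$ for all $n\in[m/2,m]$. We can therefore fix a value of $\mathcal L$ for which
$$\frac1m\sum_{n=1}^m\mathbf E[W_n|\mathcal L]\ge\frac1{20\pi^2B}.$$
This fixes the dimension and the law of $\mathbf b$. The learner returns the first classifier, in a countable dense list of linear classifiers, whose risk has posterior variance at least $W_n/2$.

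The sequence $U$ is independent of $(\mathbf b,S_n)$. Thus every estimator has conditional mean squared error at least $W_n/2$. The theorem follows because $B\le200\sqrt m$. □

### 2.3. Majority Votes of Compression Size $O(\sqrt m)$

We now show that the unlabeled examples are needed. This is so even for majority votes that learn no weights at all.

**Definition 7.** *A* uniform vote of compression size $l$ *on $n\ge l$ examples is a classifier*
$$x\mapsto\mathrm{sgn}\Big(\mathop{\mathbf E}_{\mathbf i,\,\sigma}\ \mathrm{sgn}\big(\phi_n(S_{\mathbf i},x)-\sigma\big)\Big).$$
*Here $S_{\mathbf i}$ is a uniformly random subsequence of $l$ training examples, the message $\sigma$ is uniform on $[-1,1]$, and $\phi_n$ is a function with values in $[-1,1]$, fixed before the data are drawn.*

In the framework of Germain et al. (2011), this is a majority vote of sample-compressed classifiers with $Q=P$. The posterior is aligned on the prior, and $\mathrm{KL}(Q\|P)=0$.

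**Theorem 8.** *For any $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $m,u,K$ be integers with $u\ge0$, $K\ge\max(1,Cu)$ and $m\ge CK$. There are a finite input space, a learner, and a random distribution $D$ such that, for every $n\in[m/2,m]$, the classifier $h_n$ is a uniform vote of compression size at most $C\sqrt{m/K}$, and every estimator satisfies*
$$\mathbf E\big(\widehat R_n-R_D(h_n)\big)^2\ge\frac{1-\eta}{4K}.$$

For $u=0$ and $K=1$, the right side is nearly $1/4$, which the constant estimate $1/2$ always achieves. By contrast, the risk of a *single* classifier reconstructed from $O(\sqrt m)$ examples, without a message, is estimated consistently by its training error (see Floyd & Warmuth, 1995).

*Proof.* We split the inputs into $K$ cells. If a cell receives $k$ training examples, the prediction at each input of that cell will be a secret that takes $k$ *other* inputs to recover. The vote can recover it at a fresh input, but the estimator is one share short at every training input. The main difficulty is to combine all $k$ shares when each voter sees only about $\sqrt k$ examples. We use the recursive secret sharing method of Benaloh & Leichter (1988) on a binary tree, and select the right shares by polynomial interpolation on the likely counts.

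Let $\rho=\eta/17$, $\mu=m/K$, and $d=\lceil\log_2(\mu^2/\rho)\rceil$. Each cell is a complete binary tree of depth $d$.

**Sharing a number.** To share an integer $s$ with threshold $k\ge1$ at a node, proceed as follows.

- A leaf receives $s$ if $k=1$, and nothing otherwise.
- At an internal node, treat each decomposition $k=k'+k''$ into nonnegative integers separately. If one part is zero, share $s$ with threshold $k$ at the child corresponding to the other part. Otherwise, draw a fresh mask $g$ uniformly from $\{-A,\dots,A\}$. Share $g$ with threshold $k'$ at the left child, and $s-g$ with threshold $k''$ at the right child.

Starting from the root, each share received by a leaf is indexed by the sequence $\kappa=(\kappa_0,\dots,\kappa_d)$ of thresholds along its path.

Let $E$ be a set of $k$ leaves. For each leaf of $E$, take the share whose index lists the numbers of elements of $E$ below its successive ancestors. By induction on the depth, these $k$ shares sum to $s$.

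**Claim 1:** For $A$ large enough, whenever $|E|<k\le m$, the laws of the shares held by $E$ for $s=-1$ and for $s=+1$ are within total variation distance $\rho/m$.

*Proof of Claim 1.* We show by induction that adding $1$ to $s$ can be offset by an integer shift of the masks that leaves all shares of $E$ unchanged. At a leaf, either $k>1$ or the leaf is outside $E$, so $E$ receives nothing.

At an internal node, each decomposition has a child that contains fewer elements of $E$ than its threshold. Pass the increment to that child, adding $1$ to the mask if necessary, and apply the induction hypothesis there.

The resulting shift does not depend on $A$. Translating the masks by twice this shift changes their law by $O(1/A)$ in total variation. There are finitely many pairs $(E,k)$, so the claim follows.

**The distribution.** For each cell $c$ and each $k\in\{1,\dots,m\}$, draw a uniform sign $\xi_{c,k}$. For each leaf $v$ of that cell, draw a uniform sign $r_{v,k}$, called a *key*, and share $\xi_{c,k}r_{v,k}$ in the cell with threshold $k$. All signs and masks are independent.

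The input attached to $v$ records its position, its own keys, and the shares it receives for the secrets of all *other* leaves of its cell. The distribution $D$ is uniform on these $K2^d$ inputs, and every label is $+1$. The space $\mathcal X$ of all possible records is finite.

**The vote.** Fix $n\in[m/2,m]$. For $0\le j\le d$, put $a_j=\ln(4^{j+1}/\rho)$. Let $I_j$ be the set of integers within distance $\sqrt{2\mu2^{-j}a_j}+a_j$ of $n/(K2^j)$. For $k\in I_j$, let $q_{j,k}$ be the polynomial of degree $|I_j|-1$ that equals $1$ at $k$ and $0$ on the rest of $I_j$.

Let $N_{i,j}$ be the number of training examples below the depth-$j$ ancestor of $x_i$. Let $s_i(v,\kappa)$ be the share with index $\kappa$ that $x_i$ records for the leaf $v$, or $0$ if there is none. For an input $x$ at leaf $v$ of cell $c$, with keys $r_{v,k}$, define
$$F(S_n,x)=\sum_{i:\,x_i\text{ in }c}\ \sum_\kappa r_{v,\kappa_0}\,s_i(v,\kappa)\prod_{j=0}^dq_{j,\kappa_j}(N_{i,j}),\tag{10}$$
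where $\kappa$ ranges over $I_0\times\dots\times I_d$ with $1\le\kappa_0\le m$. The learner returns $h_n=\mathrm{sgn}\,F(S_n,\cdot)$.

Each $N_{i,j}$ is a sum over $i'$ of a function of $(x_i,x_{i'})$. Expanding Equation (10) therefore gives a sum of terms that each involve at most
$$l=1+\sum_{j=0}^d(|I_j|-1)=O_\rho(\sqrt\mu+d^2)=O_\rho(\sqrt\mu)$$
training examples. For $C$ large enough, $l\le\min(n,C\sqrt\mu)$.

The function $F$ is symmetric in the training examples. Averaging its expansion over permutations writes it as $\mathbf E_{\mathbf i}\,\phi_n(S_{\mathbf i},x)$ with $|\mathbf i|=l$. Since $\mathcal X$ is finite, a positive rescaling puts $\phi_n$ in $[-1,1]$. Since $\mathbf E_\sigma\,\mathrm{sgn}(t-\sigma)=t$ for $|t|\le1$, the classifier $h_n$ is a uniform vote.

**The risk.** Call a cell *good* if the following three conditions hold.

1. It contains no input of $U$.
2. Its training examples occupy distinct leaves, and their number $k$ satisfies $1\le k\le\mu^2$.
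3. For every $j$, the training count of each of its depth-$j$ nodes lies in $I_j$.

The first condition fails with probability at most $u/K$. The second fails with probability at most $\mu^22^{-d}+e^{-\mu/2}+1/\mu$. By Bernstein's inequality, the third fails with probability at most $\sum_j2^j\cdot2e^{-a_j}\le\rho$. For $C$ large enough, each cell is therefore good with probability at least $1-5\rho$.

Condition on the positions of all $n+u$ inputs, which are independent of the signs and masks. Write $R_D(h_n)=\frac1K\sum_cR_c$, where $R_c$ is the error rate in cell $c$. Let $O_c$ denote the records observed in that cell. The pairs $(R_c,O_c)$ are conditionally independent, so the posterior variance of the risk is
$$\frac1{K^2}\sum_c\mathrm{Var}(R_c|O_c).\tag{11}$$

**Claim 2:** In a good cell, $\mathbf E\,\mathrm{Var}(R_c|O_c)\ge\frac14-3\rho$.

*Proof of Claim 2.* Let $E$ be the set of its $k$ training leaves. At a leaf $v\notin E$, the polynomials in Equation (10) select exactly the shares that sum to $\xi_{c,k}r_{v,k}$. Hence $F=\xi_{c,k}$ there. Since $k2^{-d}\le\rho$, the error rate $R_c$ is within $\rho$ of the fair bit $\zeta=(1-\xi_{c,k})/2$.

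Now condition also on the keys of $E$ and on all $\xi_{c,k'}$ with $k'\ne k$. The observed shares form independent groups, one for each secret, and only the groups with threshold $k$ involve $\zeta$.

For $v\notin E$, the key is not observed, so the secret is a uniform sign for either value of $\zeta$. For $v\in E$, only the shares of the $k-1$ leaves of $E\setminus\{v\}$ are observed, so Claim 1 applies. Thus the laws of $O_c$ for $\zeta=0$ and $\zeta=1$ are within total variation distance $\rho$.

Since $t^2+(1-t)^2\ge1/2$, every $[0,1]$-valued function $f$ satisfies $\mathbf E(f(O_c)-\zeta)^2\ge\frac14-\rho$. Replacing $\zeta$ by $R_c$ changes this expectation by at most $2\rho$. Taking $f(O_c)=\mathbf E[R_c|O_c]$ proves the claim.

By Equation (11), every estimator has mean squared error at least
$$\frac{(1-5\rho)(1-12\rho)}{4K}\ge\frac{1-\eta}{4K}.\qquad\square$$

The rescaling of $\phi_n$ makes the margins of these votes extremely small. Theorem 8 is therefore consistent with the bounds of Germain et al. (2011), and with the stability of bagged scores proved by Soloff et al. (2024). It shows that, at this compression size, no method can in general turn such control of the scores into an accurate estimate of the zero-one risk from the training data alone.

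### 2.4. The Minimax Rate

The preceding results determine the worst-case cost of doing without test labels. Define
$$\mathfrak M(m,u)\stackrel{\rm def}{=}\sup_{\mathcal X,\ \text{learner}}\ \inf_{\text{estimator}}\ \sup_D\ \frac1m\sum_{n=1}^m\mathbf E\big(\widehat R_n-R_D(h_n)\big)^2.$$

**Corollary 9.** *There are constants $c,m_0>0$ such that, for all $m\ge m_0$ and all $u\ge0$,*
$$c\left(\frac1{u+1}+\frac1{\sqrt m}\right)\le\mathfrak M(m,u)\le\frac1{u+1}+\frac2{\sqrt m}.$$

*Proof.* The upper bound follows from Equation (7) when $u\ge1$, and from the constant estimate $1/2$ when $u=0$.

For the lower bound, the supremum over $D$ is at least the average over any random $D$. If $u+1\ge\sqrt m$, apply Theorem 6. Otherwise, apply Theorem 8 with $\eta=1/2$ and $K=\lceil C(u+1)\rceil$. The condition $m\ge CK$ holds for large $m$, and the conclusion covers at least half of the sizes. □

Thus the estimator of Equation (5), which only reruns the learner on prefixes, attains the best worst-case rate possible even for estimators designed separately for each learner.
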